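# Estimation of the time–dependent density of a Markov process without smoothness in time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown time–homogeneous Markov process is observed through independent samples of size $n$ at $N$ equidistant time points. Its marginal densities are supported in $[0,1]^d$ and have smoothness $r>0$ in $L_1$. No regularity of the transition kernel and no smoothness in time is assumed. The error is the $L_1$–error averaged over the $N$ time points. It is shown that, up to a logarithmic factor and for a sufficiently large smoothness constant, the minimax rate of convergence is
$$\min\Big\{(Nn)^{-\frac{pr}{(2r+d)p+r}},\ n^{-\frac{r}{2r+d}}\Big\},\qquad p=1+\frac rd .$$
Thus the Markov property has the effect of $1+r/d$ derivatives in time, and one observation per time point suffices. The estimate does not depend on $r$. For chains with $S$ states and $Nn\le S^{5/2}$, the minimax rate is $\min\{1,(S/(Nn))^{1/3},(S/n)^{1/2}\}$ up to a logarithmic factor.

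*AMS classification:* Primary 62G07; secondary 62G20, 62M05.

*Key words and phrases:* Density estimation, $L_1$–error, Markov process, minimax rate of convergence, snapshot data, time–dependent density.

## 1 Introduction

Consider an $\mathbb R^d$–valued process $(X_t)_{t\in[0,1]}$ whose paths cannot be followed, for instance because a measurement destroys the specimen. Put $t_k=k/N$, and let $f_k$ be the density of $X_{t_k}$. The data are $M=Nn\ge2$ independent random variables
$$X^{(t_k)}_1,\dots,X^{(t_k)}_n\ \text{ with density } f_k\qquad(k=0,\dots,N-1).\tag{1}$$
The aim is to recover the marginal distributions in total variation, that is, the densities in $L_1$.

Bott, Felber and Kohler (2014) studied this problem for $d=1$ by averaging kernel estimates from nearby time points. For compactly supported densities with Hölder exponents $r\le1$ in space and $p\le1$ in time, and for sufficiently many time points, they obtained at each time the rate
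$$M^{-\frac{pr}{(2r+1)p+r}}.\tag{2}$$
Their analysis uses only that neighbouring densities are close. It makes no use of the mechanism which produces them.

Here we drop smoothness in time and assume instead that this mechanism does not change: there is a Markov kernel $P$ on $\mathbb R^d$ with
$$\int_Bf_{k+1}(x)\,dx=\int P(x,B)f_k(x)\,dx\qquad(B\text{ Borel},\ 0\le k\le N-2).\tag{3}$$
Every time–homogeneous Markov process satisfies (3). The kernel is unknown and arbitrary. No transition is ever observed, and in general $P$ is not identifiable. Consecutive densities may even have disjoint supports.

We show that the samples can nevertheless be pooled, and we determine the optimal rate up to a logarithmic factor. For $d=1$, $L_1$–smooth densities on $[0,1]$ and the error averaged over the time points, it is (2) with $p=1+r$, unless estimating each density separately is better still. This value of $p$ lies beyond the range covered by (2).

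The upper bound rests on the fact that the relative entropy between two copies of a chain decreases, and hence decreases little during most short time intervals. On such an interval the transition matrix can be replaced by a sparse one. As a result, the marginals of every Markov chain are close to the solution of a linear recursion with few parameters. For the lower bound we construct a process in which a small part of the mass acts as a clock and slowly leaks into the rest.

Rates under smoothness in time are well understood. Li, Neykov and Balakrishnan (2022) found the minimax rate $M^{-1/(2+d/r+1/p)}$ for a conditional density which is Hölder of order $r$ in the response and of order $p\le1$, in total variation, in a random real covariate. Mazzetto and Upfal (2023) and Mazzetto (2024) give bounds in terms of the drift between the distributions. For snapshot data, Lavenant et al. (2024) prove consistency for diffusions with gradient drift. Yao et al. (2025) obtain Hellinger rates for Gaussian–smoothed marginals of processes with finite relative entropy with respect to Brownian motion. Estimation of a finite transition matrix from repeated counts of one population is treated in Bernstein and Sheldon (2016) and the literature cited there. We are not aware of an earlier rate which needs only (3) and smoothness in space.

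Our estimate is a minimum distance estimate in the sense of Yatracos (1985) and Devroye and Lugosi (2001), with a penalty (cf. Biau and Devroye (2005)). The sparse matrices come from Maurey's sampling argument (cf. Pisier (1981)). Bounding increments of entropy by telescoping is a familiar device for random walks (cf., e.g., Benjamini et al. (2015)). The lower bounds use the method of Assouad (1983).

We write $\|\cdot\|$ for the $L_1$–norm of a function and for the $\ell_1$–norm of a vector. For a sequence $g=(g_0,\dots,g_{N-1})$ we put $\|g\|_N=N^{-1}\sum_k\|g_k\|$. We set $\ell=\lceil\log_2M\rceil$. The letter $c$ denotes positive constants which may change from line to line and depend at most on $r$, $d$ and the constant $C$ below.

Section 2 contains the results and the definition of the estimate. The proofs are given in Section 3.

## 2 Main results

### 2.1 Rate of convergence

Let $r>0$, $\bar r=\lfloor r\rfloor+1$ and $\Delta_hf=f(\cdot+h)-f$. Let $\mathcal F(r,C)$ be the set of densities on $\mathbb R^d$ which vanish outside $[0,1]^d$ and satisfy
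$$\|\Delta_h^{\bar r}f\|\le C|h|^r\qquad(h\in\mathbb R^d).$$
For suitable $C$ it contains all densities with support in the cube that lie in a given Hölder ball of order $r$ on $\mathbb R^d$. Put
$$p=1+\frac rd,\qquad\beta=\frac{pr}{(2r+d)p+r},\qquad\rho_{N,n}=\min\big\{M^{-\beta},\,n^{-r/(2r+d)}\big\}.$$

**Theorem 1** *Let $\hat f=(\hat f_0,\dots,\hat f_{N-1})$ be the estimate of Section 2.4, which depends neither on $r$ nor on $C$. If $f_0,\dots,f_{N-1}\in\mathcal F(r,C)$ satisfy (3) for some Markov kernel, then*
$$\mathbf E\,\frac1N\sum_{k=0}^{N-1}\int|\hat f_k(x)-f_k(x)|\,dx\le c\,(\log M)^{3+d/2}\rho_{N,n}.$$

**Remark 1.** For $d=r=n=1$ the rate is $N^{-2/7}$, up to the logarithm. A Lipschitz condition in time gives $N^{-1/4}$ in (2).

**Remark 2.** Without (3) no rate better than $n^{-r/(2r+d)}$ is possible, however large $N$ is (apply Lemma 2 below with one block per time point). Homogeneity is essential, since any sequence of densities is the sequence of marginals of some inhomogeneous chain.

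**Remark 3.** Unlike (2), the bound is not pointwise in time, and the average cannot be replaced by the maximum. Indeed, if $P(x,\cdot)$ does not depend on $x$, then only $n$ observations carry information on $f_0$.

### 2.2 Lower bound

The rate is optimal, even among processes in continuous time.

**Theorem 2** *Let $C\ge C_0(r,d)$. For all $N,n$ and every estimate $\hat f$ based on (1), there is a time–homogeneous Markov process $(X_t)_{t\in[0,1]}$ with right–continuous paths, all of whose marginal densities belong to $\mathcal F(r,C)$, such that*
$$\mathbf E\|\hat f-f\|_N\ge c\,\rho_{N,n}.$$

**Remark 4.** We do not know whether a logarithmic factor is necessary, or whether the exponent $\beta$ is also optimal for the smaller Hölder classes.

### 2.3 Finite state spaces

Let $\mathcal R(S,N,n)$ be the minimax value of $\mathbf E\|\hat\mu-\mu\|_N$ when the samples (1) are drawn from the first $N$ marginals $\mu_0,\dots,\mu_{N-1}$ of an arbitrary homogeneous Markov chain with $S\ge2$ states.

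**Theorem 3** *Put $\rho=\min\{1,(S/M)^{1/3},(S/n)^{1/2}\}$. There are absolute constants $c_1,c_2>0$ such that*
$$\mathcal R(S,N,n)\le c_1(\log M)^2\rho,$$
*and, if $M\le S^{5/2}$,*
$$\mathcal R(S,N,n)\ge c_2\,\rho .$$

So, up to logarithms, $S/\epsilon^3$ observations suffice for error $\epsilon$, although the transition matrix has $S^2$ entries.

### 2.4 Definition of the estimate

We first treat observations in a finite set $\mathcal X$ with $S$ elements. Put $\lambda=1+\log S$. A *scheme* $\gamma=(\mathcal U,m,\Pi,K)$ consists of the following.

* A family $\mathcal U$ of at most $S$ linear maps $\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$. Each of them depends on at most $m$ coordinates of its argument, and for $U$ uniformly distributed on $\mathcal U$
$$\mathbf E\|Uh\|\le(1+1/\ell)\|h\|\qquad(h\in\mathbb R^{\mathcal X}).\tag{4}$$
* An integer $K\ge1000\lambda$, and a linear map $\Pi$ on $\mathbb R^{\mathcal X}$ of rank at most $K$ with $\|\Pi h\|\le2\|h\|$ for all $h$.

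Divide the times $K\le v<N$ into consecutive *windows* $[W,W+\lfloor W/2\rfloor)$. The first starts at $W=K$, and the last is cut off at $N$. For the window starting at $W$, let $L$ be the largest power of two not exceeding $W/K$. A time $v$ in this window is *free* if $L$ divides $v-W$. Otherwise let $\tau(v)<L$ be the largest power of two dividing $v-W$. All times $v<\min\{K,N\}$ are also called free.

The class $\mathcal G_\gamma$ consists of all sequences $g$ obtained in the following way. For each free $v$, let $g_v$ be any vector in the range of any $U\in\mathcal U$. For each window and each power of two $\tau<L$, choose a map $U\in\mathcal U$, an integer $s\in(W/2,W]$, a matrix $Q$ with at most $K$ nonzero entries per row, and an arbitrary matrix $B$. For all $v$ in this window with $\tau(v)=\tau$, set
$$g_v=U\big(Qg_{v-\tau}+B\,\Pi g_{v-\tau-s}\big).\tag{5}$$
Note that $v-\tau\ge W$ and $0\le v-\tau-s<W$.

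Given a finite set $\Gamma$ of schemes, put
$$D_\gamma=10\ell^2m\min\{K,N\},\qquad\mathrm{pen}_\gamma=\sqrt{\frac2M\Big(D_\gamma\log(8eS^2N^3)+\log(2|\Gamma|M)\Big)}.$$
Let $\Phi_{\gamma,\gamma'}$ be the set of arrays $\phi_k(x)=\operatorname{sign}(g_k(x)-g'_k(x))$ with $g\in\mathcal G_\gamma$ and $g'\in\mathcal G_{\gamma'}$. Write $\langle\phi,g\rangle=N^{-1}\sum_{k,x}\phi_k(x)g_k(x)$, and let $\bar\mu_k$ be the empirical distribution of the $k$–th sample. Define
$$\delta(g)=\max_{\gamma,\gamma'\in\Gamma}\ \max_{\phi\in\Phi_{\gamma,\gamma'}}\big(|\langle\phi,g-\bar\mu\rangle|-\mathrm{pen}_\gamma-\mathrm{pen}_{\gamma'}\big)_+ .$$
Choose $\hat\gamma\in\Gamma$ and $\hat g\in\mathcal G_{\hat\gamma}$ which minimize $\delta(g)+2\,\mathrm{pen}_\gamma$ to within $1/M$. The estimate $\hat\mu_k$ is a probability vector nearest to $\hat g_k$ in $\ell_1$.

For densities, divide $[0,1)^d$ into cells of side $1/S_0$, where $S_0=2^{\ell^2}$. Identify the set of cells with $\mathcal X=(\mathbb Z/S_0\mathbb Z)^d$, and replace each observation by its cell. We use the de la Vallée Poussin kernels
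$$V_{\nu,w}(x)=\prod_{i=1}^d\frac{\mathcal D_w(x_i)\,\mathcal D_{w+\nu}(x_i)}{S_0(2w+1)},\qquad\mathcal D_w(y)=\sum_{|j|\le w}e^{2\pi\mathrm ijy/S_0}.$$
For $\nu,\nu'\in\{1,\dots,M\}$ define a scheme as follows. Let $w=d\ell\nu$, let $G$ be the smallest power of two exceeding $2w+2\nu$, and let $m=G^d$. The family $\mathcal U$ consists of the maps
$$Uh=(S_0/G)^d\,V_{\nu,w}*(h\mathbb 1_\Lambda),$$
where $\Lambda$ runs through the cosets of the subgroup $(S_0/G)\mathcal X$. Further,
$$\Pi h=V_{\nu',d\nu'}*h,\qquad K=\lceil1000\lambda\rceil(7d\nu')^d.$$
Let $\Gamma$ be the set of these $M^2$ schemes, and let $\hat f_k$ be the histogram with cell probabilities $\hat\mu_k$.

This definition is used if $8d\ell M\le S_0$, which holds for $M\ge M_0(d)$. For smaller $M$, let $\hat f_k$ be the uniform density. We make no claim that the estimate can be computed efficiently.

## 3 Proofs

### 3.1 Preliminaries to the proof of Theorem 1

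In this subsection $P$ is a stochastic matrix acting on column vectors, so that $P(y,x)$ is the probability of a step from $x$ to $y$.

**Lemma 1** *Let $\tau,K\in\mathbb N$. There are random matrices $Q_s$ $(s\ge0)$ with at most $K$ nonzero entries per row such that, for all $h\in\mathbb R^{\mathcal X}$,*
$$\mathbf E\|Q_sh\|\le\|h\|,\tag{6}$$
*and, for every finite set $\Sigma$ of nonnegative integers with mutual distances at least $\tau$,*
$$\sum_{s\in\Sigma}\mathbf E\|(P^\tau-Q_s)P^sh\|\le\Big(6\lambda+\sqrt{3\lambda|\Sigma|/K}\Big)\|h\|.\tag{7}$$

**Proof.** We begin with a scalar inequality. Let $Z\ge0$ be bounded with mean $z$, put $\Theta=\mathbf E\{Z\log Z\}-z\log z$, and let $\bar Z$ be the average of $K$ independent copies of $Z$. Then
$$\mathbf E|\bar Z-z|\le6\Theta+\sqrt{3z\Theta/K}.\tag{8}$$
By homogeneity we may assume $z=1$. Put $Y=Z-1$. For $y\ge-1$ we have
$$(1+y)\log(1+y)-y\ge\frac{y^2}{2+2y/3}\ge\frac13\min\{y^2,|y|\}.$$
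Hence $Y'=Y\mathbb 1_{\{Y\le1\}}$ and $Y''=Y-Y'$ satisfy $\mathbf EY'^2\le3\Theta$ and $\mathbf E|Y''|\le3\Theta$. The centered averages of their copies therefore have absolute means at most $\sqrt{3\Theta/K}$ and $6\Theta$, respectively. This gives (8).

Let $\pi_0$ be the uniform distribution and $\pi_s=P^s\pi_0$. If $\pi_{s+\tau}(y)=0$, let row $y$ of $Q_s$ be zero. Otherwise draw $\xi_1,\dots,\xi_K$ independently from the distribution $x\mapsto P^\tau(y,x)\pi_s(x)/\pi_{s+\tau}(y)$, and set
$$(Q_sh)(y)=\frac{\pi_{s+\tau}(y)}K\sum_{j=1}^K\frac{h(\xi_j)}{\pi_s(\xi_j)}.$$
Then $\mathbf E|(Q_sh)(y)|\le(P^\tau|h|)(y)$, which proves (6).

By splitting $h$ into its positive and negative parts, it suffices to prove (7) for a probability vector $h$. Put $h_s=P^sh$. Since $h_s\le S\pi_s$, the relative entropy
$$H_s=\sum_xh_s(x)\log\frac{h_s(x)}{\pi_s(x)}$$
lies in $[0,\log S]$. The variable $Z_y=\pi_{s+\tau}(y)h_s(\xi_1)/\pi_s(\xi_1)$ has mean $h_{s+\tau}(y)$. The corresponding numbers $\Theta_y\ge0$ satisfy
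$$\sum_y\Theta_y=\sum_{x,y}P^\tau(y,x)h_s(x)\log\frac{\pi_{s+\tau}(y)h_s(x)}{\pi_s(x)}-\sum_yh_{s+\tau}(y)\log h_{s+\tau}(y)=H_s-H_{s+\tau}.$$
The case $\tau=1$ shows that $H_s$ is nonincreasing. By (8) and the Cauchy–Schwarz inequality,
$$\mathbf E\|(P^\tau-Q_s)h_s\|\le6(H_s-H_{s+\tau})+\sqrt{3(H_s-H_{s+\tau})/K}.$$
The differences $H_s-H_{s+\tau}$, $s\in\Sigma$, add up to at most $\lambda$. A second application of the Cauchy–Schwarz inequality yields (7). □

The next theorem is the central step.

**Theorem 4** *Let $\mu_k=P^k\mu_0$ be the marginals of a Markov chain on $\mathcal X$, and let $\gamma$ be a scheme. With $U$ uniform on $\mathcal U$, put*
$$a_1=\max_{k<N}\mathbf E\|U\mu_k-\mu_k\|,\qquad a_2=\max_{k<N}\|\Pi\mu_k-\mu_k\|.$$
*Then*
$$\inf_{g\in\mathcal G_\gamma}\|g-\mu\|_N\le9\ell a_1+500\lambda a_2/K.$$

**Proof of Theorem 4.** We construct a random $g\in\mathcal G_\gamma$. For free $v$ let $g_v=U\mu_v$ with $U$ uniform on $\mathcal U$. For each window and each $\tau$, draw $s$ uniformly from the set $\Sigma$ of integers in $(W/2,W]$, then draw $Q=Q_s$ as in Lemma 1, and put
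$$B=(P^\tau-Q)P^s.$$
Draw $U$ uniformly and independently of $(s,Q)$. The choices for different free times and for different pairs of a window and $\tau$ are all independent. Put $e_v=\mathbf E\|g_v-\mu_v\|$, so that $e_v\le a_1$ for free $v$.

Fix a window, and write $h_i=\Pi g_i-\mu_i$ for $i<W$. These vectors are independent of all choices made in this window, and
$$\mathcal E:=\sum_{i<W}\mathbf E\|h_i\|\le Wa_2+2\sum_{i<W}e_i.\tag{9}$$

In the *first step* we follow the errors through the window. Let $\tau(v)=\tau$ and $u=v-\tau$. Since $\mu_u=P^s\mu_{u-s}$, we have $\mu_v=Q\mu_u+B\mu_{u-s}$. Thus (5) gives
$$g_v-\mu_v=(U\mu_v-\mu_v)+U\big(Q(g_u-\mu_u)+Bh_{u-s}\big).$$
Either $u$ is free or $\tau(u)>\tau$, so $g_u$ is independent of $(U,s,Q)$. By (4) and (6),
$$e_v\le a_1+(1+1/\ell)(e_u+\varepsilon_v),\qquad\text{where }\varepsilon_v=\mathbf E\|Bh_{u-s}\|.$$
The path $v,\ v-\tau(v),\dots$ reaches a free time after fewer than $\ell$ steps, and $(1+1/\ell)^\ell<3$. A non–free time $v'$ lies on this path only if $v'\le v<v'+\tau(v')$. Summing over the window we obtain
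$$\sum_ve_v\le3\ell a_1\lfloor W/2\rfloor+3\sum_\tau\tau\sum_{v:\,\tau(v)=\tau}\varepsilon_v.\tag{10}$$

In the *second step* we bound the last sum. If $\tau(v)=\tau$, then $u\equiv W\pmod{2\tau}$. For a fixed value $i=u-s$, the shift $s$ therefore lies in
$$\Sigma_i=\{s\in\Sigma:\ s\equiv W-i \pmod{2\tau}\}.$$
Because $2\tau\le L\le|\Sigma|$, we have $|\Sigma_i|\le|\Sigma|/\tau$. Conditioning on the $h_i$ and using (7),
$$\tau\sum_{v:\,\tau(v)=\tau}\varepsilon_v\le\frac\tau{|\Sigma|}\sum_{i<W}\sum_{s\in\Sigma_i}\mathbf E\|(P^\tau-Q_s)P^sh_i\|\le\mathcal E\Big(\frac{6\lambda\tau}{|\Sigma|}+\sqrt{\frac{3\lambda\tau}{K|\Sigma|}}\Big).$$
The powers of two below $L$ satisfy $\sum\tau\le L$ and $\sum\sqrt\tau\le\sqrt L/(\sqrt2-1)$. Also $L/|\Sigma|\le2/K$. Hence the sum over $\tau$ is at most $18\lambda\mathcal E/K$, and (10) becomes
$$\sum_ve_v\le3\ell a_1\lfloor W/2\rfloor+54\lambda\mathcal E/K.\tag{11}$$

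In the *third step* we use induction over the windows. Put $\bar e=6\ell a_1+324\lambda a_2/K$. Assume $\sum_{i<W}e_i\le W\bar e$, which is true for the first window. By (9), (11) and $W\le3\lfloor W/2\rfloor$, the sum of the $e_v$ over the window is at most
$$\lfloor W/2\rfloor\Big(3\ell a_1+\frac{162\lambda a_2}K+\frac{324\lambda}K\,\bar e\Big)\le\lfloor W/2\rfloor\,\bar e .$$
So the assumption passes to the next window. The last window starts before $N$, and hence $\mathbf E\|g-\mu\|_N\le\frac32\bar e$. If $K\ge N$, all times are free and this bound is immediate. □

**Theorem 5** *Let the samples be drawn from arbitrary probability vectors $\mu_0,\dots,\mu_{N-1}$ on $\mathcal X$. Then*
$$\mathbf E\|\hat\mu-\mu\|_N\le\min_{\gamma\in\Gamma}\Big(6\inf_{g\in\mathcal G_\gamma}\|g-\mu\|_N+8\,\mathrm{pen}_\gamma\Big)+\frac4M.$$

**Proof of Theorem 5.** We first count parameters. If $K<N$, there are at most $3\ell$ windows. Each has at most $K$ free times and at most $\ell$ values of $\tau$, so there are at most $4\ell K$ free times in total.

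Each free time requires the choice of $U$ and $m$ real numbers. In (5), only $m$ rows of $Q$ and of $B$ matter, and $B$ matters only on the range of $\Pi$. Each pair of a window and $\tau$ thus requires at most $2mK$ real numbers. In addition there are at most $S\cdot N\cdot S^{mK}$ choices of $U$, of $s$ and of the positions of the relevant entries of $Q$.

Consequently $\mathcal G_\gamma$ is a union of at most $(SN)^{D_\gamma}$ families with at most $D_\gamma$ real parameters each. This is also true if $K\ge N$. By induction on $v$, each $g_v(x)$ is a polynomial of degree at most $v+1\le N$ in the parameters.

By the theorem of Warren (1968), in the form given in Alon (1995), $q\ge D$ real polynomials of degree at most $N$ in $D$ variables have at most $(8eNq/D)^D$ sign patterns in $\{-1,0,1\}^q$. For $q<D$ there are at most $3^D$ patterns. Taking $q=NS$ we get
$$|\Phi_{\gamma,\gamma'}|\le(8eS^2N^3)^{D_\gamma+D_{\gamma'}}.$$

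Hoeffding's inequality gives $\mathbf P\{|\langle\phi,\bar\mu-\mu\rangle|>x\}\le2e^{-Mx^2/2}$ for each $\phi$. By the union bound, $\delta(\mu)=0$ with probability at least $1-1/M$. On this event $\delta(g)\le\|g-\mu\|_N$ for all $g$. For $g\in\mathcal G_\gamma$ and $\phi=\operatorname{sign}(\hat g-g)$ we then have
$$\|\hat g-g\|_N=\langle\phi,\hat g-g\rangle\le\delta(\hat g)+2\,\mathrm{pen}_{\hat\gamma}+\delta(g)+2\,\mathrm{pen}_\gamma\le2\|g-\mu\|_N+4\,\mathrm{pen}_\gamma+\frac1M.$$
The assertion follows from the triangle inequality and $\|\hat\mu-\mu\|_N\le\min\{2,\,2\|\hat g-\mu\|_N\}$. □

### 3.2 Proof of Theorem 1

We may assume $M\ge M_0(d)$. A trigonometric polynomial is said to have degree $\nu$ if its frequencies lie in $[-\nu,\nu]^d$.

In the *first step* we verify that Section 2.4 defines schemes. We have $G\le8d\ell\nu\le S_0$. By the Cauchy–Schwarz inequality and Parseval's identity,
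$$\|V_{\nu,w}\|\le\Big(\frac{2w+2\nu+1}{2w+1}\Big)^{d/2}\le e^{d\nu/(2w)}.$$
There are $(S_0/G)^d$ cosets with $G^d$ points each. Hence $\mathbf E\|Uh\|\le e^{1/(2\ell)}\|h\|$, which gives (4). Likewise $\Pi$ has norm at most $e^{1/2}$ and rank at most $(7d\nu')^d$.

The Fourier multiplier of $V_{\nu,w}$ equals one on $[-\nu,\nu]^d$. If $h$ has degree $\nu$, then $y\mapsto h(y)V_{\nu,w}(x-y)$ has degree $2w+2\nu<G$, so its average over a coset equals its average over $\mathcal X$. Therefore $Uh=h$. Similarly $\Pi h=h$ if $h$ has degree $\nu'$.

In the *second step* we approximate the densities. Regard $f_k$ as a periodic function, with norms taken over $[0,1]^d$. Periodization preserves the bound on $\Delta^{\bar r}_hf_k$. Let $\eta$ be a real Schwartz function with integral one whose Fourier transform vanishes outside $[-1,1]^d$. Following Jackson's classical construction, set
$$f_{k,\nu}=f_k-(-1)^{\bar r}\int\Delta^{\bar r}_{u/\nu}f_k\ \eta(u)\,du=\sum_{j=1}^{\bar r}(-1)^{j+1}\binom{\bar r}j\int f_k(\cdot+ju/\nu)\,\eta(u)\,du.$$
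The first expression shows $\|f_k-f_{k,\nu}\|\le c\nu^{-r}$. The second shows that $f_{k,\nu}$ has degree $\nu$ and $\|\nabla f_{k,\nu}\|\le c\nu$.

Let $\mu_k$ be the vector of cell probabilities of $f_k$, and let $\bar f_k$ be the corresponding histogram. Averaging over cells is a contraction, and it changes $f_{k,\nu}$ by at most $c\nu/S_0$. With $\nu=\lceil\sqrt{S_0}\rceil$ and $S_0\ge M^\ell$ we get
$$\|f_k-\bar f_k\|\le cS_0^{-\min\{r,1\}/2}\le cM^{-2}.\tag{12}$$

Let $\tilde P(y,x)$ be the probability that the kernel in (3) moves a uniform point of cell $x$ into cell $y$ modulo $\mathbb Z^d$. Markov kernels contract total variation, so $\|\mu_{k+1}-\tilde P\mu_k\|\le\|f_k-\bar f_k\|$. By (12), the marginals $\tilde\mu_k=\tilde P^k\mu_0$ satisfy
$$\|\tilde\mu_k-\mu_k\|\le c/M\qquad(k<N).$$
The cell integrals of $f_{k,\nu}$ form a trigonometric polynomial of degree $\nu$ on $\mathcal X$. By the first step, Theorem 4 therefore applies to $\tilde\mu$ with
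$$a_1\le c(\nu^{-r}+M^{-1}),\qquad a_2\le c(\nu'^{-r}+M^{-1}).$$

In the *third step* we choose $\nu$ and $\nu'$. We have $m\le c\ell^d\nu^d$, $\lambda\nu'^d\le K\le c\ell^2\nu'^d$ and $\log(8eS^2N^3)\le c\ell^2$. Theorems 4 and 5 and (12) give, for all $\nu,\nu'\le M$,
$$\mathbf E\|\hat f-f\|_N\le c\Big(\ell\,\nu^{-r}+\nu'^{-(r+d)}+\ell^{3+d/2}\sqrt{\frac{\nu^d\min\{\nu'^d,N\}}M}\Big).$$
Since $1/\beta=2+d/r+d/(r+d)$, the choice $\nu=\lceil M^{\beta/r}\rceil$, $\nu'=\lceil M^{\beta/(r+d)}\rceil$ gives the bound $c\ell^{3+d/2}M^{-\beta}$. The choice $\nu=\lceil n^{1/(2r+d)}\rceil$, $\nu'=M$ gives $c\ell^{3+d/2}n^{-r/(2r+d)}$. □

### 3.3 Preliminaries to the proof of Theorem 2

The following version of Assouad's lemma holds both for Lebesgue measure and for counting measure.

**Lemma 2** *Let $b$ be a density. Let $\varphi_1,\dots,\varphi_J$ have disjoint supports, with $|\varphi_j|\le b$ and $\|\varphi_j\|=\varrho/J$. Let $0<\epsilon\le1/4$, and let $\psi_i(k)\ge0$ $(0\le i<I)$ satisfy $\sum_i\psi_i(k)\le\epsilon$ for all $k$. Suppose that, for all $\omega\in\{-1,1\}^{I\times J}$,*
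$$f^\omega_k=u_k+\sum_{i,j}\omega_{ij}\psi_i(k)\varphi_j$$
*are densities, where $u_k\ge b/2$ does not depend on $\omega$. Assume that for each $i$ there are at least $N/(20I)$ times $k$ with*
$$\psi_i(k)-\sum_{i'\ne i}\psi_{i'}(k)\ge\epsilon/20.\tag{13}$$
*If $M\epsilon^2\le IJ/32$, then every estimate satisfies $\max_\omega\mathbf E\|\hat f-f^\omega\|_N\ge\varrho\epsilon/1600$.*

**Proof.** Let $\omega$ be uniformly distributed. We have $f_k^\omega\ge b/4$ and $\varrho\le1$. Relative entropy is bounded by the $\chi^2$–distance, so a change of $\omega_{ij}$ changes the law of the data by relative entropy at most $16n\sum_k\psi_i(k)^2/J$. The average of this bound over $(i,j)$ is at most $16M\epsilon^2/(IJ)\le1/2$.

Let $v_{ij}$ be the total variation distance between the laws of the data given $\omega_{ij}=1$ and given $\omega_{ij}=-1$. By the inequalities of Pinsker and Jensen, the average of the $v_{ij}$ is at most $1/2$.

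A time $k$ satisfies (13) for at most one $i$. For such a pair, $\int(f_k^\omega-u_k)\operatorname{sign}\varphi_j$ has sign $\omega_{ij}$ and modulus at least $\epsilon\varrho/(20J)$. The sign of $\int(\hat f_k-u_k)\operatorname{sign}\varphi_j$ differs from $\omega_{ij}$ with probability at least $(1-v_{ij})/2$. In that case the $L_1$–error on the support of $\varphi_j$ is at least $\epsilon\varrho/(20J)$. So the Bayes risk is at least
$$\frac1N\sum_{i,j}\frac N{20I}\cdot\frac{\epsilon\varrho}{20J}\cdot\frac{1-v_{ij}}2\ge\frac{\varrho\epsilon}{1600}.\qquad□$$

Next we construct a clock which is smooth at the spatial scale $1/q$ and shows the time with accuracy $q^{-d}$.

**Lemma 3** *For every $q\in\mathbb N$ there are a time–homogeneous Markov process $(Z_t)_{t\in[0,1]}$ with right–continuous paths in $(0,1/2)\times[0,1]^{d-1}$ and a measurable function $\sigma$ such that*
$$\sigma(Z_t)=\sigma(Z_0)+t,\qquad0\le\sigma(Z_0)\le q^{-d},$$
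*and $Z_t$ has a smooth density $z_t$ on $\mathbb R^d$ with $\|\partial^\alpha z_t\|\le cq^{|\alpha|}$ for $|\alpha|\le\bar r$.*

**Proof.** Fix a smooth density $\kappa$ with compact support in $(0,1)$ and distribution function $F$. Let $qY_0$ have density $\kappa$, and put $Y_t=Y_0+q^{d-1}t$. We shall have $\sigma(Z_t)=Y_t/q^{d-1}$. For $d=1$, take $Z_t=(Y_t+1)/8$.

For $d\ge2$ we fold the motion into rows. Let $\zeta_0,\zeta_1,\dots$ and the coordinates of $\xi\in\mathbb R^{d-1}$ be further independent variables with density $\kappa$. Let $R_t$ be the number of $j\ge0$ with $j+\zeta_j\le Y_t$. Then $|Y_t-R_t|<1$ and $R_t\le q^{d-1}+1$.

Given the past up to time $t$, the variable $\zeta_{R_t}$ has density $\kappa$ conditioned to exceed $Y_t-R_t$, and the later $\zeta_j$ keep their law. So $(Y_t,R_t,\xi)$ is a homogeneous Markov process. Moreover
$$\mathbf P\{R_t=j\mid Y_t\}=\theta(Y_t-j),\qquad\theta(u)=F(u+1)-F(u).$$
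Divide $[0,1]^{d-1}$ into cubes of side $1/(4q)$, and let $y_0,\dots,y_{q^{d-1}+1}$ be the lower corners of distinct cubes. Put
$$Z_t=\Big(\frac{Y_t-R_t+2}8,\ y_{R_t}+\frac\xi{4q}\Big).$$
This is an injective function of $(Y_t,R_t,\xi)$, and hence a homogeneous Markov process. Its density is
$$z_t(x)=\sum_j8q\,\kappa\big(q(8x_1-2+j-q^{d-1}t)\big)\,\theta(8x_1-2)\prod_{i=2}^d4q\,\kappa\big(4q(x_i-y_{j,i-1})\big).$$
At most three terms are not identically zero, and each satisfies the required bounds. □

### 3.4 Proof of Theorem 2

Put $T_*=M^{\beta/p}$, so that $(T_*/M)^{r/(2r+d)}=T_*^{-p}=M^{-\beta}$. Let $T=q^d$ be the largest $d$–th power of an integer not exceeding $\min\{N,T_*\}$. Set
$$\nu=\lceil(M/T)^{1/(2r+d)}\rceil,\qquad J=\nu^d,\qquad\epsilon=\nu^{-r}/20,\qquad A=4T\epsilon .$$
Since $2^{-d}\min\{N,T_*\}\le T\le\min\{N,T_*\}$, we have
$$\epsilon\ge c\,\rho_{N,n},\qquad M\epsilon^2\le TJ/400,\qquad A\le T^{1-p}/5=q^{-r}/5.\tag{14}$$

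Fix a smooth density $b$ with compact support in $(1/2,1)\times(0,1)^{d-1}$ such that $b\ge1$ on some cube. Fix also a smooth function $\varphi\ne0$ with compact support in $(0,1)^d$, $|\varphi|\le1$ and $\int\varphi=0$. Divide the cube into $J$ equal subcubes, and let $\varphi_j$ be the copy of $\varphi$ on the $j$–th of them. Then $\|\varphi_j\|=\varrho/J$ with $\varrho=\varrho(d)>0$.

We shall use the following fact. If $g$ is smooth and $\|\partial^\alpha g\|\le a\,w^{|\alpha|}$ for $|\alpha|\le\bar r$, then
$$\|\Delta_h^{\bar r}g\|\le ca\min\{1,(w|h|)^{\bar r}\}\le ca\,w^r|h|^r.\tag{15}$$

If $T<5$, take the constant process with density $b+\epsilon\sum_j\omega_j\varphi_j$. By (15) this density belongs to $\mathcal F(r,C_0)$ for a suitable $C_0(r,d)$. Lemma 2 applies with $I=1$ and $\psi_0\equiv\epsilon$, and gives the assertion.

Now let $T\ge5$ and $I=\lfloor T/5\rfloor\ge T/10$. Fix a smooth function $\chi$ which vanishes outside $(1,5)$, equals $1/4$ on $[2,4]$, and satisfies $0\le\chi\le1/4$ and $|\chi'|\le1/2$. Put
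$$\chi_i(s)=\chi(Ts-5i),\qquad\vartheta_i=\chi_i+\chi_i'/T\qquad(0\le i<I).$$
The $\chi_i$ have disjoint supports, so $\sum_i|\vartheta_i|\le1$.

Define $X_t$ by the following rules.

* With probability $A$ it starts as the clock $Z_t$ of Lemma 3. Otherwise it starts with density $b$.
* It leaves the clock at rate $1$. From position $z$ it then jumps to a point with density $b+\sum_{i,j}\omega_{ij}\vartheta_i(\sigma(z))\varphi_j$.
* In the support of $b$ it jumps at rate $T+1$ to an independent point with density $b$, and rests in between.

The clock and the support of $b$ lie in different halves of the unit cube. So this is a time–homogeneous Markov process with right–continuous paths.

A particle which left the clock at time $s$ has not jumped again by time $t$ with probability $e^{-(T+1)(t-s)}$. Hence $X_t$ has the density
$$Ae^{-t}z_t+(1-Ae^{-t})\,b+\sum_{i,j}\omega_{ij}\Psi_i(t)\varphi_j,\tag{16}$$
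where, with $\sigma_0=\sigma(Z_0)$,
$$\Psi_i(t)=A\int_0^te^{-s}e^{-(T+1)(t-s)}\,\mathbf E\vartheta_i(\sigma_0+s)\,ds=4\epsilon\,e^{-t}\,\mathbf E\chi_i(\sigma_0+t).$$
The last equality holds because $Te^{Ts}\vartheta_i(\sigma_0+s)$ is the derivative of $e^{Ts}\chi_i(\sigma_0+s)$, and $\chi_i(\sigma_0)=0$.

In particular $\Psi_i\ge0$ and $\sum_i\Psi_i\le\epsilon$. Apply (15) to the three terms of (16) with $w=q$, $w=1$ and $w=\nu$, respectively. Since $Aq^r\le1$ and $\epsilon\nu^r\le1$, all marginals belong to $\mathcal F(r,C_0)$ for a suitable $C_0(r,d)$.

If $Tt\in[5i+2,5i+3]$, then $\Psi_i(t)=\epsilon e^{-t}$ and all other $\Psi_{i'}(t)$ vanish. At least $\lfloor N/T\rfloor\ge N/(20I)$ of the points $t_k$ have this property. By (14), Lemma 2 applies with $\psi_i(k)=\Psi_i(t_k)$ and gives the assertion. □

### 3.5 Proof of Theorem 3

For the upper bound we may assume $M\ge S$, since otherwise $\rho=1$. Take $\mathcal U=\{\mathrm{id}\}$, $m=S$ and $\Pi=0$, so that $a_1=0$ and $a_2=1$. Let $\Gamma$ consist of the two schemes with
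$$K=\lceil1000\lambda(M/S)^{1/3}\rceil\qquad\text{and}\qquad K=\lceil1000\lambda M\rceil.$$
For each of them, Theorems 4 and 5 give
$$\mathbf E\|\hat\mu-\mu\|_N\le c\Big(\frac\lambda K+\sqrt{\frac{\ell^3S\min\{K,N\}}M}\Big).$$
Since $\lambda\le c\ell$, the two bounds are at most $c\ell^2(S/M)^{1/3}$ and $c\ell^2(S/n)^{1/2}$.

For the lower bound, let $b$ be uniform on $2J$ states, grouped in pairs. Let $\varphi_j$ take the values $\pm1/(2J)$ on the $j$–th pair and vanish elsewhere, so that $\varrho=1$. Put
$$T=\lfloor\min\{N,(M/S)^{1/3}/20\}\rfloor.$$

If $T<5$, use the constant chain with $J=\lfloor S/2\rfloor$, $I=1$ and $\psi_0\equiv\epsilon=\min\{1,\sqrt{S/M}\}/10$. In this case $N<5$ or $M<10^6S$. Hence $\epsilon\ge c\rho$, and Lemma 2 gives the assertion.

Let $T\ge5$. From $M\le S^{5/2}$ we get $T^2\le S/400$, and in particular $S\ge10^4$. Take $I$ and $\chi_i$ as in Section 3.4, and put
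$$J=\lfloor S/4\rfloor,\qquad\epsilon=\frac1{40}\sqrt{\frac{ST}M},\qquad A=4T\epsilon,\qquad R=\min\{N,\lceil S/4\rceil\}.$$
Then $\epsilon\ge c\rho$, $A\le1/2$ and $M\epsilon^2\le IJ/32$.

The clock $Z_k$ now lives on $R+1$ further states $0,1/R,\dots,1$. It starts at $0$, advances by $1/R$ with probability $R/N$ in each step, and stops at $1$. Put
$$\vartheta_i(z)=\chi_i(z)+\frac RT\big(\chi_i(z+1/R)-\chi_i(z)\big).$$
Again $\sum_i|\vartheta_i|\le1$. Since the $\chi_i$ vanish on $[1,\infty)$,
$$\mathbf E\vartheta_i(Z_k)=\frac NT\Big(\mathbf E\chi_i(Z_{k+1})-\Big(1-\frac TN\Big)\mathbf E\chi_i(Z_k)\Big).\tag{17}$$

The chain starts in the clock with probability $A$, and otherwise with law $b$. From the clock state $z$ it jumps with probability $1/N$ to a state with law $b+\sum_{i,j}\omega_{ij}\vartheta_i(z)\varphi_j$, and otherwise makes a step of the clock. In the support of $b$ it rests with probability $\alpha=(1-1/N)(1-T/N)$, and otherwise is redrawn from $b$.

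Its marginals have the form required in Lemma 2, with
$$\psi_i(k)=\frac AN\sum_{s<k}\Big(1-\frac1N\Big)^s\alpha^{k-1-s}\,\mathbf E\vartheta_i(Z_s)=4\epsilon\Big(1-\frac1N\Big)^{k-1}\mathbf E\chi_i(Z_k),$$
because the sum telescopes by (17).

In computing $\mathbf E\chi_i(Z_k)$ we may ignore the stopping at $1$. Then $TZ_k$ has mean $Tk/N$ and variance at most $T^2(1-R/N)/R\le1/100$. If $Tk/N\in[5i+5/2,\,5i+7/2]$, Chebyshev's inequality shows that $\chi_i(Z_k)=1/4$ with probability at least $0.96$. The left–hand side of (13) is then at least $0.92\,\epsilon/e$. There are at least $\lfloor N/T\rfloor\ge N/(20I)$ such times $k$, and Lemma 2 completes the proof. □
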